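\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ff}{\mathfrak{f}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}[1]{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}

\title{Lower and upper bounds for artificial neural network approximations:
A short proof of a depth separation theorem of Grohs, Ibragimov, Jentzen,
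and Koppensteiner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grohs, Ibragimov, Jentzen, and Koppensteiner exhibited explicit functions on
$\R^d$, $d\in\N$, which separate deep from shallow artificial neural networks
(ANNs) with polynomially bounded parameters. In the Gaussian $L^2$-norm, these
functions can be approximated with $O(d^3)$ parameters at depth of order $d$,
whereas depth $O(d^{1-\delta})$ requires a number of parameters exponential in
$d^\delta$. We give a short, self-contained proof of this theorem for the same
functions. Both bounds are derived from one change of variables in a
one-dimensional Gaussian integral. The proof also improves $d^3$ to $d^2$ and
removes the dependence of the constant on $\delta$.
\end{abstract}

\tableofcontents

\section{Introduction}

Artificial neural networks (ANNs) used for high-dimensional problems typically
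have many hidden layers. One hidden layer is already enough for universal
approximation (see, e.g., Leshno et al.~\cite{Leshno}), so the question for
approximation theory is how many parameters can be saved by adding depth.

For exponential gaps between ANNs with one and with two hidden layers we refer
to Eldan \& Shamir~\cite{ES}, Daniely~\cite{Daniely}, and, for the standard
normal distribution, Bortolotto et al.~\cite{BGO}. For gaps at larger depths we
refer to Telgarsky~\cite{Telgarsky}, Gonon et al.~\cite{GGJ}, and
Safran~\cite{Safran}. The present article concerns the main result of Grohs et
al.~\cite[Theorem~6.1]{GIJK}, in which the error is measured with respect to the
standard normal distribution and the depth has to grow almost linearly in the
dimension. The other works just named treat different target functions, and the
original proof is the only earlier proof of this result that we know of.

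We restate the result in Theorem~\ref{thm:intro} and explain the ANN notation
below it. Throughout, we write $t^+=\max\{t,0\}$ for $t\in\R$, we write
$\|x\|_\infty=\max_j|x_j|$ for vectors $x$, and for measurable
$g\colon\R^d\to\R$ we write
\[
\|g\|=\Big[\int_{\R^d}|g(x)|^2\,(2\pi)^{-d/2}
e^{-\frac12(x_1^2+\dots+x_d^2)}\,dx\Big]^{1/2}.
\]

\begin{theorem}[Grohs et al.~\cite{GIJK}]\label{thm:intro}
For every $d\in\N$ let $f_d,\ff_d\colon\R^d\to\R$ be given by
\begin{equation}\label{eq:target}
f_d(x)=\sum_{j=1}^d\big[(|x_j|-\sqrt{2d})^+\big]^2
\qquad\text{and}\qquad \ff_d=\frac{f_d}{\|f_d\|},
\end{equation}
and for every $d\in\N$, $\fc,\eps\in(0,\infty)$ let
\begin{equation}\label{eq:class}
\bA_{d,\fc,\eps}=\big\{\Phi\in\bN_d\colon \size{\Phi}\le\fc d^{\fc},\
\|\cR(\Phi)-\ff_d\|\le\eps\big\}.
\end{equation}
Then for all $\delta\in(0,1]$, $\eps\in(0,1/2]$ there is $\fC\in(0,\infty)$
such that for all $\fc\in[\fC,\infty)$, $d\in\N$ we have
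\begin{enumerate}
\item $\min\{\cP(\Phi)\colon\Phi\in\bA_{d,\fc,\eps},\
d\le\cH(\Phi)\le\fc d\}\le\fc d^3$ and
\item $\min\{\cP(\Phi)\colon\Phi\in\bA_{d,\fc,\eps},\
\cH(\Phi)\le\fc d^{1-\delta}\}\ge(1+\fc^{-3})^{(d^\delta)}$.
\end{enumerate}
\end{theorem}

Here $\bN_d$ is the set of fully connected ANNs with the rectifier activation,
$d$ inputs, and one output. For $\Phi\in\bN_d$, the function computed by $\Phi$
is $\cR(\Phi)$, the number of hidden layers is $\cH(\Phi)$, the number of
weights and biases (zeros included) is $\cP(\Phi)$, and their largest absolute
value is $\size{\Phi}$. The functions $\ff_d$ are continuously differentiable,
so Theorem~\ref{thm:intro} also contains the existence statements
\cite[Theorem~1.1 and Corollary~6.2]{GIJK}. We obtain Theorem~\ref{thm:intro}
from Theorem~\ref{thm:main} below, which has $d^2$ in place of $d^3$ and shows
that $\fC=400/\eps$ works for every $\delta$.

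Two ideas are kept from \cite{GIJK}. The lower bound holds because $\ff_d$ is
concentrated on a rare event, where it is larger than a small ANN of low depth
can be. In the upper bound, the large normalizing factor is spread over $d$
layers. That ANNs of fixed depth, with polynomially many parameters of
polynomial size, cannot produce exponentially large values was also pointed out
in Vardi \& Shamir~\cite[Section~1]{VS}.

The simplification comes from the variable $t=\sqrt{2d}\,(|x_j|-\sqrt{2d})^+$.
In this variable every squared norm that we need is estimated by a
one-dimensional integral which does not depend on $d$, times the common factor
$\sqrt{d/\pi}\,e^{-d}$ (see Lemma~\ref{lem:tail}).
\begin{itemize}
\item The lower bound follows because this factor is small. This replaces the
polar coordinates, the Gamma function and Stirling estimates, the scalar product
estimates, and the distinction between small and large $d$ in
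\cite[Sections~3 and~4]{GIJK}.
\item The upper bound follows because this factor cancels in the relative error.
A single piecewise linear approximation of $t^2$ therefore serves all
dimensions, and the ANN can be written down directly. This replaces the sawtooth
construction of Yarotsky~\cite{Yarotsky} and the calculus of ANN operations in
\cite[Sections~2 and~5]{GIJK}. (The sawtooth construction is more economical as
$\eps\to0$ for fixed $d$, but Theorem~\ref{thm:intro} makes no claim about this.)
\end{itemize}
Apart from elementary calculus, our proofs use only Fubini's theorem and the
Cauchy--Schwarz and triangle inequalities.

Section~\ref{sec:ann} fixes the notation for ANNs and Section~\ref{sec:tail}
contains the Gaussian estimate. The lower and the upper bound are proved in
Sections~\ref{sec:lower} and~\ref{sec:upper} and are put together in
Section~\ref{sec:main}.

\section{Basic notions for artificial neural networks (ANNs)}\label{sec:ann}

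We use the standard description of ANNs, as in \cite[Definition~2.2]{GIJK}.

\begin{definition}\label{def:ann}
For $d\in\N$ we denote by $\bN_d$ the set of all tuples
$\Phi=((W_k,B_k))_{k=1}^L$ with $W_k\in\R^{l_k\times l_{k-1}}$ and
$B_k\in\R^{l_k}$, where $L,l_0,\dots,l_L\in\N$, $l_0=d$, and $l_L=1$. For such
$\Phi$ we set
\[
\cL(\Phi)=L,\qquad \cH(\Phi)=L-1,\qquad
\cP(\Phi)=\sum_{k=1}^L l_k(l_{k-1}+1),
\]
and we denote by $\size{\Phi}$ the largest absolute value of an entry of
$W_1,B_1,\dots,W_L,B_L$. The realization $\cR(\Phi)\colon\R^d\to\R$ maps $v_0$
to $W_Lv_{L-1}+B_L$, where $v_k=(W_kv_{k-1}+B_k)^+$ for $1\le k<L$ and the
positive part is taken in each component.
\end{definition}

\section{Lower and upper bounds for Gaussian tail integrals}\label{sec:tail}

Lemma~\ref{lem:tail} is the only place where we compute with the normal
distribution. It is a quantitative form of a classical fact from extreme value
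theory: the rescaled excess of a normal random variable over a high threshold is
approximately exponentially distributed (cf., e.g., Balkema \&
de~Haan~\cite{BdH}). The shift by $\sqrt{2d}$, without the rescaling, also occurs
in the proofs of \cite[Lemma~5.9 and Theorem~5.11]{GIJK}.

\begin{definition}\label{def:S}
For $d\in\N$, $y\in\R$, $x\in\R^d$, and $h\colon[0,\infty)\to\R$ we set
\[
\kappa_d=\sqrt{d/\pi}\,e^{-d},\qquad
\tau_d(y)=\big(\sqrt{2d}\,|y|-2d\big)^+,\qquad
(S_dh)(x)=\sum_{j=1}^d h(\tau_d(x_j)).
\]
\end{definition}

\begin{lemma}\label{lem:tail}
Let $d\in\N$ and let $h\colon[0,\infty)\to[0,\infty)$ be measurable with
$h(0)=0$. Then
\begin{equation}
e^{-3}\kappa_d\int_0^2h(t)^2\,dt\;\le\;\|S_dh\|^2\;\le\;
2\kappa_d\int_0^\infty h(t)^2e^{-t}\,dt.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Let $X_1,\dots,X_d$ be independent standard normal random variables, let
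$Y_j=h(\tau_d(X_j))$, and let $m_k=d\,\E[Y_1^k]$ for $k\in\{1,2\}$. Since
$h(0)=0$, the substitution $y=\sqrt{2d}+t/\sqrt{2d}$ gives
\[
m_k=\frac{2d}{\sqrt{2\pi}}\int_{\sqrt{2d}}^\infty h(\tau_d(y))^k\,e^{-y^2/2}\,dy
=\kappa_d\int_0^\infty h(t)^k\,e^{-t-t^2/(4d)}\,dt.
\]
By independence, $\|S_dh\|^2=d\,\E[Y_1^2]+d(d-1)(\E[Y_1])^2$, and hence
\[
m_2\le\|S_dh\|^2\le m_2+m_1^2 .
\]
The lower bound follows because $t+t^2/(4d)\le3$ on $[0,2]$. The upper bound
follows because $m_2$ and $m_1^2$ are both at most
$\kappa_d\int_0^\infty h(t)^2e^{-t}\,dt$. For $m_1^2$ this uses $\kappa_d\le1$
and the Cauchy--Schwarz inequality for the probability measure $e^{-t}\,dt$.
\end{proof}

For $h(t)=t^2$ we have $S_dh=2df_d$. Since
$e^{-3}\int_0^2t^4\,dt=\frac{32}{5}e^{-3}\ge\frac14$, Lemma~\ref{lem:tail} shows
that
\begin{equation}\label{eq:norm}
\tfrac12\sqrt{\kappa_d}\le\|2df_d\|<\infty .
\end{equation}
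In particular, $\ff_d$ in \eqref{eq:target} is well defined.

\section{Lower bounds for the number of ANN parameters}\label{sec:lower}

The lower bound, Proposition~\ref{prop:lower}, combines Lemma~\ref{lem:tail}
with the well-known growth estimate in Lemma~\ref{lem:growth}. A finer version
of this growth estimate is \cite[Corollary~4.3]{GIJK}.

\subsection{Growth of realizations of ANNs}

\begin{lemma}\label{lem:growth}
Let $d\in\N$, $b\in[1,\infty)$, $\Phi\in\bN_d$ satisfy $\size{\Phi}\le b$. Then
for all $x\in\R^d$ we have
$|\cR(\Phi)(x)|\le(b\,\cP(\Phi))^{\cL(\Phi)}\max\{1,\|x\|_\infty\}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
In the notation of Definition~\ref{def:ann}, every $v\in\R^{l_{k-1}}$ satisfies
\[
\|W_kv+B_k\|_\infty\le b\,(l_{k-1}+1)\max\{1,\|v\|_\infty\}
\le b\,\cP(\Phi)\max\{1,\|v\|_\infty\}.
\]
So each of the $\cL(\Phi)$ affine maps increases $\max\{1,\|v\|_\infty\}$ by at
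most the factor $b\,\cP(\Phi)\ge1$, and taking positive parts does not increase
it.
\end{proof}

\subsection{Lower bounds for the specific target functions}

\begin{proposition}\label{prop:lower}
Let $d\in\N$, $\fc\in[10,\infty)$, $\Phi\in\bN_d$ satisfy
$\size{\Phi}\le\fc d^{\fc}$ and $\|\cR(\Phi)-\ff_d\|\le1/2$. Then
\begin{equation}
\cP(\Phi)\ge\exp\Big(\frac{d}{5\fc\,\cL(\Phi)}\Big).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $P=\cP(\Phi)$ and $L=\cL(\Phi)$, and let $h(0)=0$ and $h(t)=1+t$ for $t>0$.
Since $P\ge d+1\ge2$, we have $\size{\Phi}\le2^{\fc}d^{\fc}\le P^{2\fc}$. We
claim that for all $x\in\R^d$
\begin{equation}\label{eq:pointwise}
0\le\ff_d(x)\le|\ff_d(x)-\cR(\Phi)(x)|+P^{(2\fc+1)L}\sqrt{2d}\,(S_dh)(x).
\end{equation}
If $\|x\|_\infty\le\sqrt{2d}$, this holds because $\ff_d(x)=0$. Otherwise choose
$j$ with $|x_j|=\|x\|_\infty$. Then $\tau_d(x_j)>0$ and
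\[
1\le\|x\|_\infty=\sqrt{2d}+\frac{\tau_d(x_j)}{\sqrt{2d}}\le\sqrt{2d}\,(S_dh)(x),
\]
so \eqref{eq:pointwise} follows from Lemma~\ref{lem:growth} with $b=P^{2\fc}$.

As $\int_0^\infty(1+t)^2e^{-t}\,dt=5$, Lemma~\ref{lem:tail} gives
$\|S_dh\|^2\le10\kappa_d$. Taking norms in \eqref{eq:pointwise} therefore yields
$1\le\frac12+P^{(2\fc+1)L}\sqrt{20d\kappa_d}$, that is,
\[
e^d\le80\pi^{-1/2}d^{3/2}P^{(4\fc+2)L}.
\]
Finally, $80\pi^{-1/2}d^{3/2}\le2^6d^2\le P^8$ and $8+2L\le\fc L$. Hence
$e^d\le P^{5\fc L}$.
\end{proof}

\section{Upper bounds for the number of ANN parameters}\label{sec:upper}

The upper bound, Proposition~\ref{prop:upper}, combines Lemma~\ref{lem:tail}
with Lemma~\ref{lem:square}, which is the midpoint rule for
$t^2=2\int_0^\infty(t-s)^+\,ds$. This way of approximating the square function
is known; see, e.g., Jiao et al.~\cite{JWY} for the interval $[0,1]$. The
splitting of the normalizing factor over $d$ layers follows
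\cite[Lemma~5.10 and Theorem~5.11]{GIJK}.

\subsection{Piecewise linear approximations for the square function}

\begin{lemma}\label{lem:square}
Let $n\in\N$, let $s_k=\frac{2k-1}{2n}$ for $k\in\{1,\dots,n^2\}$, and let
$q(t)=\frac2n\sum_{k=1}^{n^2}(t-s_k)^+$. Then for all $t\in[0,\infty)$ we have
\begin{equation}
0\le t^2-q(t)\le\frac{4+t^4}{16n^2}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Let $m$ be the number of indices $k$ with $s_k<t$. From
$\sum_{k=1}^m(2k-1)=m^2$ we get $q(t)=2mt/n-m^2/n^2$, and so
$t^2-q(t)=(t-m/n)^2$. If $t\le n$, then $|t-m/n|\le1/(2n)$ by the choice of $m$.
If $t>n$, then $m/n=n$, and $0<t-n\le t^2/(4n)$ because $(t-2n)^2\ge0$.
\end{proof}

\subsection{Upper bounds for the specific target functions}

\begin{proposition}\label{prop:upper}
Let $d\in\N$, $\eps\in(0,1]$, $\fc\in[400/\eps,\infty)$. Then
\begin{enumerate}
\item there is $\Phi\in\bA_{d,\fc,\eps}$ with $\cH(\Phi)=d$ and
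$\cP(\Phi)\le\fc d^2$, and
\item there is $\Psi\in\bA_{d,\fc,\eps}$ with $\cH(\Psi)=1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $n=\lceil6\eps^{-1/2}\rceil$, so that $6\le n\le7\eps^{-1/2}$. Let $s_k$ and
$q$ be as in Lemma~\ref{lem:square}, let $r(t)=t^2-q(t)$, and let
$g=S_dq/\|2df_d\|$. Since $r(0)=0$, Lemmas~\ref{lem:tail} and~\ref{lem:square}
give
\[
\|S_dr\|^2\le\frac{2\kappa_d}{256n^4}\int_0^\infty(4+t^4)^2e^{-t}\,dt
=\frac{(16+8\cdot4!+8!)\,\kappa_d}{128n^4}\le\frac{18^2\kappa_d}{n^4}.
\]
Together with \eqref{eq:norm} this shows that
\begin{equation}\label{eq:error}
\|\ff_d-g\|=\frac{\|S_dr\|}{\|2df_d\|}\le\frac{36}{n^2}\le\eps .
\end{equation}

It remains to realize $g$. For $u\in\R$ and $s\ge0$ we have $(u^+-s)^+=(u-s)^+$
and $(|u|-s)^+=(u-s)^++(-u-s)^+$. Hence
\begin{equation}\label{eq:g}
g(x)=\Lambda\sum_{j=1}^d\sum_{k=1}^{n^2}\sum_{\sigma\in\{-1,1\}}
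\big(\sigma\sqrt{2d}\,x_j-2d-s_k\big)^+,
\qquad\text{where}\quad\Lambda=\frac{2}{n\|2df_d\|}.
\end{equation}
By \eqref{eq:norm} and $n\ge6$ we have
$0<\Lambda\le\frac23\pi^{1/4}e^{d/2}\le2^d$. Let $\Phi\in\bN_d$ have the layer
dimensions
\[
(l_0,l_1,\dots,l_{d+1})=(d,\,2dn^2,\,1,\dots,1).
\]
Choose $(W_1,B_1)$ so that the first hidden layer consists of the $2dn^2$
positive parts in \eqref{eq:g}. For $k\in\{2,\dots,d+1\}$ let $B_k=0$ and let
every entry of $W_k$ be $\Lambda^{1/d}\in(0,2]$. All values from the first
hidden layer onwards are nonnegative, so the later activations have no effect
and $\cR(\Phi)=g$. Moreover, $\cH(\Phi)=d$,
$\size{\Phi}\le2d+n\le9d\eps^{-1/2}\le\fc d^{\fc}$, and
\[
\cP(\Phi)=2dn^2(d+1)+(2dn^2+1)+2(d-1)\le8n^2d^2\le392\,\eps^{-1}d^2\le\fc d^2 .
\]
In view of \eqref{eq:error}, this proves item~(i). For item~(ii), let the single
hidden layer of $\Psi$ consist of $2^d$ copies of the first hidden layer of
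$\Phi$, with all output weights equal to $2^{-d}\Lambda\le1$ and output bias
$0$. Then $\cR(\Psi)=g$ and $\size{\Psi}\le2d+n\le\fc d^{\fc}$.
\end{proof}

Formula \eqref{eq:g} also describes an ANN with one hidden layer, at most
$\fc d^2$ parameters, and output weights $\Lambda$. The restriction on
$\size{\Phi}$ therefore cannot be dropped from item~(ii) of
Theorem~\ref{thm:intro}.

\section{Lower and upper bounds for the number of ANN parameters}\label{sec:main}

Propositions~\ref{prop:lower} and~\ref{prop:upper} now give
Theorem~\ref{thm:main}, from which we read off Theorem~\ref{thm:intro}.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1]$, $\eps\in(0,1/2]$, $\fc\in[400/\eps,\infty)$, $d\in\N$, and
let $\bA_{d,\fc,\eps}$ be as in \eqref{eq:class}. Then
\begin{enumerate}
\item $\min\{\cP(\Phi)\colon\Phi\in\bA_{d,\fc,\eps},\ \cH(\Phi)=d\}\le\fc d^2$
and
\item $\min\{\cP(\Phi)\colon\Phi\in\bA_{d,\fc,\eps},\
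\cH(\Phi)\le\fc d^{1-\delta}\}\ge\exp\big(d^\delta/(10\fc^2)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:upper} shows that both minima are taken over nonempty sets
and that item~(i) holds. If $\Phi\in\bA_{d,\fc,\eps}$ satisfies
$\cH(\Phi)\le\fc d^{1-\delta}$, then
$\cL(\Phi)=\cH(\Phi)+1\le2\fc d^{1-\delta}$, and Proposition~\ref{prop:lower}
gives item~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $\fC=400/\eps$ and apply Theorem~\ref{thm:main}. Item~(i) follows from
$d^2\le d^3$. Item~(ii) follows because every $\fc\ge10$ satisfies
$\exp(1/(10\fc^2))\ge\exp(\fc^{-3})\ge1+\fc^{-3}$.
\end{proof}

\end{document}
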